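# SURVIVOR ALIGNMENT BY ERASURE: A SHORT PROOF OF THE RECORD-EDIT NORMAL FORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ambiguous audit record is compatible with worlds of both labels. When each missing or incorrect field costs one unit of a shared budget, the survivor-aligned normal form expresses the cheapest resolving edit as deletions together with writes that agree with one surviving world. We give a shorter proof of this theorem for all finite binary-labeled domains, editable sets and nonnegative integer budgets. The proof erases newly written values for as long as some world remains compatible. When it stops, each remaining write is needed by every compatible world, so all of them agree with it. No survivor is selected in advance, and fills are not distinguished from flips. The argument also sharpens the normal form: if any write remains, every survivor lies exactly on the budget boundary. If some world survives all allowed edits, no write remains, which recovers the pure-deletion case.

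## 1 INTRODUCTION

A damaged record reports the labels of all worlds that could have produced it. An edit makes this report definite if it excludes every world of one label and keeps some world of the other. Anonymous (2027, Theorem 2) showed that, when missing and incorrect fields are charged equally, an optimal such edit needs only deletions and writes copied from one final survivor.

Their proof fixes the survivor first. It identifies two kinds of write that disagree with that world and prescribes a replacement for each. It then checks the effect on the survivor, on the other worlds and on the edit cost. A second normalization shows that deletions suffice when some world survives every allowed edit.

We use one rule that mentions neither a particular world nor a label: *erase newly written values until no further one can be erased without losing all compatible worlds.* Erasure never admits a world, and it can exclude only worlds that agree with the erased value. The first fact preserves a definite report. The second forces every survivor to agree with every write that remains.

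The original proof is already short, and our simplification concerns its structural step. Alignment now follows from the stopping condition, without a case table or a distinguished world to track. The same step gives the pure-deletion result and a tight retention constraint. The routine translation from records to inequalities is essentially the original one.

## 2 Related Work

**The normal form.** The model, the normal form, and its consequences for field protection and pure deletion are due to Anonymous (2027, Section 4.2 and Appendices B.2–B.5). Theirs is the only earlier proof we know. Both of its replacements erase a written value, so the use of erasure and its monotonicity are also theirs. We change the rule that decides which values to erase. None of their results is assumed below.

**Minimal sets under monotone predicates.** Removing elements while a monotone property holds, and then using the fact that each remaining element is necessary, is a standard technique. Marques-Silva et al. (2013) and Marques-Silva & Janota (2014) treat such minimal sets in general. Our rule applies this technique to the written fields, with nonempty support as the property.

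**Formal explanations.** The same loop extracts abductive explanations (Ignatiev et al., 2019), including for partial inputs (Béjar et al., 2023, Algorithm 1). There, dropping a value enlarges the set of completions, so each step must test the prediction. Under a shared budget, dropping a value can only shrink the support. A definite report therefore persists as long as any world does.

## 3 Record Model and Resolution Query

We follow the notation of Anonymous (2027). Worlds form a set $\mathcal H\subseteq\{0,1\}^r$ with labels $y:\mathcal H\to\{0,1\}$. A record is a string $o\in\{\mathtt M,0,1\}^r$, where $\mathtt M$ marks a missing value. Since $\mathtt M$ differs from both bits, the number of missing or incorrect fields is the Hamming distance $d(w,o)=|\{j:o_j\ne w_j\}|$. For a nonnegative integer $b$, the *support* and *report* of $o$ are

$$\Omega_b(o)=\{w\in\mathcal H:d(w,o)\le b\},\qquad G_b(o)=\{y(w):w\in\Omega_b(o)\}.$$

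Worlds in the support are called *compatible*, or *survivors*.

Fix a center record $o_0$, editable fields $E\subseteq\{1,\dots,r\}$ and a nonnegative integer $a$. A record $o$ changes the fields $S(o)=\{j:o_j\ne o_{0j}\}$, at cost $|S(o)|$. It is *allowed* if $S(o)\subseteq E$ and $|S(o)|\le a$. The radius $\rho_{\{\ell\}}$ is the least cost of an allowed record with report $\{\ell\}$. Empty minima equal $\infty$. The center is *ambiguous* if $G_b(o_0)=\{0,1\}$, and its resolution radius is then $\rho^*=\min\{\rho_{\{0\}},\rho_{\{1\}}\}$.

**Writes and erasures.** A field $j$ is *written* in $o$ if $j\in S(o)$ and $o_j\ne\mathtt M$. Let $o^D$ be $o$ with the fields in $D$ set to $\mathtt M$. Erasure turns agreements into disagreements and leaves disagreements as they are, so

$$d(w,o^D)=d(w,o)+|\{j\in D:o_j=w_j\}|. \tag{1}$$

## 4 Edit Structure from a Stopping Rule

We first state the stopping rule, then the normal form and its consequences. Appendix A contains the whole proof of the normal form, and Appendix B proves the corollaries.

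### 4.1 ERASING WHILE A WORLD SURVIVES

**Lemma 1** (Stopping rule)**.** *Let $\Omega_b(o)\ne\varnothing$. While some written field can be erased without emptying the support, erase one such field. The final record $\tilde o$ satisfies*

$$S(\tilde o)\subseteq S(o),\qquad \varnothing\ne\Omega_b(\tilde o)\subseteq\Omega_b(o).$$

*If $j$ is written in $\tilde o$, then every $v\in\Omega_b(\tilde o)$ has $v_j=\tilde o_j$ and $d(v,\tilde o)=b$.*

**Why stopping forces alignment.** Erasing a remaining write would exclude all survivors at once. By (1), it can exclude a survivor only if that survivor agrees with the write and has no slack in its budget.

### 4.2 THE NORMAL FORM

For a world $w$, put $d_w=d(w,o_0)$, $J_w=\{j\in E:o_{0j}=w_j\}$ and $N_w=E\setminus J_w$. Let $K=\{j\in E:o_{0j}\ne\mathtt M\}$. A *triple* $(v,R,D)$ consists of $v\in\mathcal H$, $R\subseteq N_v$ and $D\subseteq K\setminus R$. Copying $v$ into $o_0$ on $R$ gives the record $o^{v,R}$, and then erasing $D$ gives $o^{v,R,D}$. The triple is *feasible* if

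$$|R|+|D|\le a, \tag{2}$$

$$d_v-|R|+|D\cap J_v|\le b, \tag{3}$$

$$|D\cap J_w|\ge b-d(w,o^{v,R})+1\quad\text{for all } w\in\Omega_b(o^{v,R})\text{ with }y(w)\ne y(v). \tag{4}$$

**Theorem 1** (Normal form with tight retention)**.** *For every center $o_0$, editable set $E$ and nonnegative integers $a,b$:*

1. *Each feasible triple gives an allowed record $o^{v,R,D}$ with changed fields $R\cup D$ and report $\{y(v)\}$.*
2. *For each allowed record $o$ with report $\{\ell\}$, there is a feasible triple with $y(v)=\ell$ and $R\cup D\subseteq S(o)$. It can be chosen so that $R=\varnothing$ or (3) is an equality.*

*Consequently, $\rho_{\{\ell\}}$ is the minimum of $|R|+|D|$ over feasible triples with $y(v)=\ell$. At every ambiguous center,*

$$\rho^*=\min\{|R|+|D|:(v,R,D)\text{ is feasible}\}. \tag{5}$$

Equation (5), including the case where both sides are infinite, is Theorem 2 of Anonymous (2027). As there, $v$ may be incompatible with the center, and no world is assumed to survive every edit. The last sentence of part 2 is additional.

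**Comparison with alignment to one survivor.** Take $\mathcal H=\{00,10,01\}$ with labels $0,0,1$, center $00$, both fields editable and $a=b=1$. The record $10$ is an optimal resolution and is aligned with the survivor $10$. The original replacements for that survivor leave it unchanged. However, that survivor has slack, and the other survivor $00$ disagrees with the write. The stopping rule continues to $\mathtt M0$. Thus Lemma 1 imposes a strictly stronger condition than alignment, even on optimal edits.

### 4.3 PROTECTION, PURE DELETION AND THE NUMBER OF WRITES

A set $P\subseteq E$ *blocks* $\{\ell\}$ if every allowed record with that report changes a field of $P$. The first two corollaries recover results of Anonymous (2027). The third uses tight retention.

**Corollary 1** (Field protection)**.** *The set $P$ blocks $\{\ell\}$ if and only if it meets $R\cup D$ for every feasible triple with $y(v)=\ell$.*

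**Corollary 2** (Pure deletion)**.** *Suppose a world $u$ is compatible with every allowed record, as happens when $d_u+a\le b$. Then in part 2 of Theorem 1, $\ell=y(u)$ and the triple can be chosen with $R=\varnothing$.*

**Corollary 3** (Number of writes)**.** *The minima in Theorem 1 are unchanged if every triple with $R\ne\varnothing$ is required to satisfy*

$$d_v-b\le|R|\le\tfrac12\,(a+d_v-b).$$

In particular, a search over triples need try at most $a/2$ writes for a world $v$ that is compatible with the center.

## 5 Conclusion

Under a shared unit-charge budget, survivor alignment follows from minimality. Once no written value can be erased without emptying the support, all survivors agree with all writes. This one observation yields the normal form, its protection and pure-deletion consequences, and a retention constraint that is tight whenever a write remains.

## A Proof of the Normal Form

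*Proof of Lemma 1.* Each step removes a written field, so the process ends. It alters only fields of $S(o)$, keeps the support nonempty, and by (1) admits no world. This gives the inclusions. If $j$ is written in $\tilde o$ and $v\in\Omega_b(\tilde o)$, then erasing $j$ would exclude $v$. By (1),

$$d(v,\tilde o)\le b<d(v,\tilde o)+\mathbf 1[\tilde o_j=v_j].$$

Hence $\tilde o_j=v_j$ and, by integrality, $d(v,\tilde o)=b$. □

*Proof of Theorem 1.* **From triples to records.** The record of any triple changes exactly the fields $R\cup D\subseteq E$. Since $o^{v,R}$ equals $o_0$ on $D$, identity (1) gives

$$d(w,o^{v,R,D})=d(w,o^{v,R})+|D\cap J_w|\qquad(w\in\mathcal H).$$

Also $d(v,o^{v,R})=d_v-|R|$. So (2), (3) and (4) say exactly that $o^{v,R,D}$ is allowed, retains $v$, and excludes every world of the other label. (Worlds outside $\Omega_b(o^{v,R})$ are excluded automatically.) This proves part 1.

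**From records to triples.** Let $o$ be allowed with report $\{\ell\}$. By the inclusions in Lemma 1, $\tilde o$ is also allowed with report $\{\ell\}$. Let $v$ be any of its survivors, $R$ its written fields, and $D=S(\tilde o)\setminus R$. Then

$$o_{0j}\ne\tilde o_j=v_j\quad(j\in R),\qquad o_{0j}\ne\tilde o_j=\mathtt M\quad(j\in D).$$

Thus $(v,R,D)$ is a triple with record $\tilde o$, and it is feasible by the preceding paragraph. It has $y(v)=\ell$ and $R\cup D\subseteq S(o)$. If $R\ne\varnothing$, the left side of (3) is $d(v,\tilde o)=b$. This proves part 2.

Parts 1 and 2 give the two inequalities in the formula for $\rho_{\{\ell\}}$. Minimizing over $\ell$ gives (5). □

## B Proofs of the Consequences

*Proof of Corollary 1.* By part 1, a feasible triple with $y(v)=\ell$ that avoids $P$ gives an allowed record with report $\{\ell\}$ that changes no field of $P$. Part 2 gives the converse, because $R\cup D\subseteq S(o)$. □

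*Proof of Corollary 2.* If $d_u+a\le b$, every allowed $o$ has $d(u,o)\le d_u+|S(o)|\le b$. Now let $u$ be compatible with every allowed record. Every allowed singleton report is then $\{y(u)\}$. Erasing a written field of an allowed record gives another allowed record, whose support contains $u$. The rule of Lemma 1 therefore stops only when no written field remains. □

*Proof of Corollary 3.* By part 2, triples with $R\ne\varnothing$ are needed only when (3) is an equality. In that case $|R|=d_v-b+|D\cap J_v|$. Both bounds follow from $0\le|D\cap J_v|\le a-|R|$. □
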